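# A Short Proof of the Consistency of Univariate Modal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chacón (2015) showed that, for a compactly supported univariate Morse density, uniform consistency of the first two derivatives of a density estimator implies consistency of its modal clustering. The known arguments follow the critical points of the estimator one at a time. This note gives a proof that locates none of them. Each point is labeled by the number of cluster boundaries to its left. After a correction by the signs of the first derivatives, the difference between the estimated and true labels is locally constant, and therefore zero. This one fact gives the convergence of the number of clusters, of the distance in measure and of the Hausdorff distance. The endpoint convention implicit in the original theorem is also stated, in its weakest possible form.

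**Key words and phrases:** Antimode, cluster label, clustering consistency, modal clustering, Morse function.

## 1. Introduction

Modal clustering places two points in the same group when the paths of steepest ascent of the density lead them to the same mode. In practice the density is replaced by an estimator, and one asks whether the resulting partition approaches the true one. Chacón (2015) introduced two distances between partitions for this purpose. His Theorem 4.1 gives an affirmative answer in one dimension, and it is the starting point of the bandwidth analysis of Casa, Chacón and Menardi (2020).

The original proof, which adapts an argument of Cuevas and González Manteiga (1991), proceeds by localization. It isolates each local minimum in a small interval and shows that the estimator has exactly one minimum there. It repeats this for the maxima and excludes critical points elsewhere. An $M$-estimation argument then shows that the estimated minima converge. Finally, both distances are expressed through the positions of these minima.

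Related multivariate results also pair true and estimated critical points within small neighborhoods; see Chazal et al. (2014, Lemma 16), Chen, Genovese and Wasserman (2016, Theorem 1) and Maullin-Sapey and Davenport (2025). The passage from critical points to clusters is then made by studying the gradient flow, as in Azizyan et al. (2015), Chen, Genovese and Wasserman (2017) and Arias-Castro and Qiao (2022).

The proof given here replaces the localization steps by a direct comparison of cluster labels. It shares with the earlier proofs the observation that, at every point, one of the first two derivatives is large enough for its sign to be estimated correctly. Offsetting a count of zeros by signs, so that the jumps cancel, is the classical device behind the root-counting rules of Budan, Fourier and Sturm; see Bensimhoun (2013) and Novikov and Yakovenko (2023) for arguments of this kind. The contribution is to apply it to the density and its estimator simultaneously.

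Section 2 describes modal clusterings through labels. Section 3 states the theorem and two complements, an error bound and an analysis of the endpoints. The proof of the theorem is the first part of the Appendix. It does not depend on the complements or on any cited result.

## 2. Describing Modal Clusterings Through Labels

Let $P$ be a distribution with density $f$ and support $M=[a,b]$. Derivatives at $a$ and $b$ are one-sided, and open sets are relative to $M$. A *clustering* is a finite partition into sets of positive probability, with $P$-null sets ignored.

Call a twice differentiable function $h$ on $M$ a *Morse function* if $h'$ and $h''$ have no common zero. Its critical points are then isolated and form a compact set, so they are finitely many. Call $x$ an *antimode* of $h$ if $h'(x)=0<h''(x)$.

The interior antimodes cut $M$ into intervals. On each of them $h$ is unimodal, since two maxima would be separated by a minimum. These intervals are therefore the domains of attraction of the modes, and they form the *modal clustering* induced by $h$. This is also the description used in the original proof. If $h$ is clustered on the whole line, intersecting its clusters with $M$ gives the same partition.

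Define the *label* of $x\in M$ by
$$
L_h(x)=\#\{\text{antimodes of }h\text{ in }(a,x]\}.
$$
When $b$ is not an antimode, the clusters are the sets $\{L_h=j\}$ for $j=0,\dots,L_h(b)$. Each is a nondegenerate subinterval of the support, so it has positive probability. In particular, there are $L_h(b)+1$ clusters.

The expression "Morse density with compact support" needs a word of explanation. It cannot refer to the whole line, because every point outside the support would be a degenerate critical point. It refers to $M$, and the usual convention for Morse functions on a manifold with boundary excludes critical points on the boundary (Milnor, 1965; see also Assumption 1 of Maullin-Sapey and Davenport, 2025). Only the following part of that convention is needed:
$$
\text{neither }a\text{ nor }b\text{ is an antimode of }f. \tag{E}
$$
The original proof uses (E) tacitly, when it takes the minima to be $r-1$ points separating $r$ maxima. Section 3.4 shows that the theorem is false for every Morse density on $M$ that violates it.

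If the support is a finite union of disjoint compact intervals, clusters are formed within each of them. The arguments below then apply to one interval at a time, with the clusters numbered consecutively.

## 3. Comparing Clusterings

### 3.1 The Two Distances

Let $\mathscr C=\{C_i\}$ and $\mathscr D=\{D_j\}$ be clusterings. Their distance in measure is
$$
d_P(\mathscr C,\mathscr D)=\frac12\min_\sigma\sum_iP(C_i\triangle D_{\sigma(i)})
=1-\max_\sigma\sum_iP(C_i\cap D_{\sigma(i)}),
$$
where the shorter list is padded with empty sets and $\sigma$ runs over permutations. Their Hausdorff distance, which involves no padding, is
$$
d_H(\mathscr C,\mathscr D)=\max\Bigl\{\max_i\min_jP(C_i\triangle D_j),\ \max_j\min_iP(C_i\triangle D_j)\Bigr\}.
$$

Suppose that both have the same number of clusters, written $C_j=\{L=j\}$ and $D_j=\{L^*=j\}$. A point lies in exactly two of the sets $C_j\triangle D_j$ if its two labels differ, and in none otherwise. Matching equal labels thus gives
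$$
\max\{d_P(\mathscr C,\mathscr D),\,d_H(\mathscr C,\mathscr D)\}\le P(L\ne L^*). \tag{3.1}
$$

### 3.2 Consistency of Plug-in Clusterings

By (3.1), it is enough to show that the estimated label is correct at $b$ and on a set of probability close to one. This is how the following result is obtained.

**Theorem 3.1** (Chacón, 2015, Theorem 4.1). *Let the density $f$ be a twice continuously differentiable Morse function on its support $M$, with the endpoint convention* (E), *and let $\mathscr C_0$ be its modal clustering. Suppose that the estimators $\hat f_n$ satisfy*
$$
\sup_M\bigl|\hat f_n^{(j)}-f^{(j)}\bigr|\to0\quad\text{almost surely, for }j=1,2.
$$
*Then, with probability one, $\hat f_n$ is a Morse function on $M$ for all large $n$, and its modal clustering $\widehat{\mathscr C}_n$ satisfies:*

(a) *$\#\widehat{\mathscr C}_n=\#\mathscr C_0$ for all large $n$;*

(b) *$d_P(\widehat{\mathscr C}_n,\mathscr C_0)\to0$ and $d_H(\widehat{\mathscr C}_n,\mathscr C_0)\to0$.*

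The proof is in the Appendix. It needs neither the third derivative included in the original definition of a Morse function nor the continuity of $\hat f_n''$.

### 3.3 A Finite-Sample Loss Bound

The argument is quantitative. Write $r=\#\mathscr C_0$ and
$$
\varepsilon_j=\sup_M\bigl|\hat f_n^{(j)}-f^{(j)}\bigr|,\qquad
\delta=\min_M\max\{|f'|,|f''|\}. \tag{3.2}
$$
The Morse property and compactness give $\delta>0$. Suppose that $\varepsilon_1,\varepsilon_2<\delta$, and that $\varepsilon_1<|f'|$ at each noncritical endpoint. Then $\widehat{\mathscr C}_n$ has $r$ clusters and
$$
\max\{d_P(\widehat{\mathscr C}_n,\mathscr C_0),\,d_H(\widehat{\mathscr C}_n,\mathscr C_0)\}
\le\frac{2(r-1)\max_M f}{\delta}\,\varepsilon_1. \tag{3.3}
$$
So the error in the second derivative only has to fall below a fixed threshold. After that, the loss is controlled by the error in the first derivative.

### 3.4 The Endpoints of the Support

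One might read the hypothesis of the theorem more broadly, by allowing antimodes at the endpoints or by requiring nondegeneracy only inside the support. The next result shows which conclusions survive.

**Proposition 3.2.** *Let the density $f$ be twice continuously differentiable on its support $[a,b]$, with finitely many critical points in $(a,b)$, all nondegenerate.*

(i) *If the estimators converge as in Theorem 3.1 and their modal clusterings are defined, then $d_P(\widehat{\mathscr C}_n,\mathscr C_0)\to0$ almost surely.*

(ii) *Suppose that $f'(b)=0$ and $f'<0$ immediately to the left of $b$, or that the mirror condition holds at $a$. Then there is such a sequence of estimators for which both $\#\widehat{\mathscr C}_n\to\#\mathscr C_0$ and $d_H(\widehat{\mathscr C}_n,\mathscr C_0)\to0$ fail.*

Part (ii) applies whenever an endpoint is an antimode, as for the density proportional to $(1-x^2)^2$ on $[-1,1]$. Hence, among Morse densities on $M$, condition (E) is necessary and sufficient for the conclusions of Theorem 3.1 to hold for all such sequences. Part (ii) also applies when $f$ vanishes smoothly at the ends of its support, as for $(1-x^2)^4$.

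## 4. Discussion

The saving comes from treating the number of clusters and their positions together. The first is read from the label at $b$, and the second from the labels elsewhere, so one identity settles both. No neighborhoods of individual critical points are chosen, the maxima are never counted, and no convergence of estimated minima is proved.

Exact expressions for the distances are also unnecessary. The one for $d_H$ in Chacón (2015) in fact needs a small correction, which does not affect consistency. Let $\Delta_j$ be the probability between the $j$th true and estimated antimodes, with $\Delta_0=\Delta_r=0$. An inner cluster has two boundaries, so for large $n$ the distance is $\max_j(\Delta_{j-1}+\Delta_j)$ rather than $\max_j\Delta_j$.

The labels rely on the order of the real line, and no claim is made here about higher dimensions.

## Appendix: Proofs

### A.1 Proof of the Consistency Theorem

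Fix an outcome for which $\varepsilon_1,\varepsilon_2\to0$, in the notation (3.2), and write $g=\hat f_n$. Consider the open subsets of $M$, depending on $n$,
$$
V=\{|f'|>\varepsilon_1\}\cup\{f''<-\varepsilon_2\},\qquad W=\{f''>\varepsilon_2\}.
$$
Every point other than the finitely many antimodes of $f$ lies in $V$ for all large $n$. Hence $P(V)\to1$ by dominated convergence, and eventually $a,b\in V$ by (E). Also $V\cup W=M$ once $\varepsilon_1,\varepsilon_2<\delta$. Take $n$ this large.

Each inequality defining $V$ or $W$ forces the corresponding derivative of $g$ to have the same strict sign as that of $f$. So $g$ is a Morse function, and neither $f$ nor $g$ has an antimode in $V$.

Let $s_h$ be the indicator of $\{h'\ge0\}$, and define
$$
D=\begin{cases}
L_g-L_f&\text{on }V,\\[2pt]
(L_g-s_g)-(L_f-s_f)&\text{on }W.
\end{cases}
$$
The two formulas agree on $V\cap W$, because there $|f'|>\varepsilon_1$ and so $s_g=s_f$.

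On an interval contained in $V$, both labels are constant. On an interval contained in $W$, we have $h''>0$ for $h=f,g$, so any two of its points $x<y$ satisfy
$$
L_h(y)-L_h(x)=I\{h'(x)<0\le h'(y)\}=s_h(y)-s_h(x).
$$
Thus $D$ is locally constant on the interval $M$, and therefore $D\equiv D(a)=0$. In particular,
$$
L_g=L_f\quad\text{on }V. \tag{A.1}
$$
Evaluating (A.1) at $b$ gives (a). By (3.1), both distances are then at most $1-P(V)$, which tends to zero. This gives (b). ∎

### A.2 Proofs of the Complements

*Proof of* (3.3). The stated conditions give $V\cup W=M$ and $a,b\in V$; at a critical endpoint, (E) yields $f''\le-\delta$. By Section A.1, there are $r$ estimated clusters and both distances are at most $P(M\setminus V)$.

Wherever $|f'|\le\varepsilon_1$ we have $|f''|\ge\delta$, so
$$
M\setminus V=\{|f'|\le\varepsilon_1,\ f''\ge\delta\}.
$$
From a point of this set, move in the direction in which $|f'|$ decreases, until $f'$ vanishes. By continuity $f''$ cannot jump from $[\delta,\infty)$ to $(-\infty,-\delta]$, so the path stays in the set and cannot reach $a$ or $b$. It therefore meets an antimode within distance $\varepsilon_1/\delta$. Hence $M\setminus V$ has length at most $2(r-1)\varepsilon_1/\delta$. ∎

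*Proof of Proposition 3.2.* (i) Let $K\subset(a,b)$ be a compact interval whose interior contains all the critical points of $f$ in $(a,b)$. Apply the argument of Section A.1 on $K$. For large $n$, the labels computed on $K$ agree on a set $V\subset K$ with $P(V)\to P(K)$.

Up to finitely many points, the level sets of these labels are the intersections of the clusters with $K$. Matching clusters with equal labels in the second formula for $d_P$ gives
$$
\limsup_n d_P(\widehat{\mathscr C}_n,\mathscr C_0)\le1-P(K).
$$
Now let $K$ increase to $(a,b)$.

(ii) By symmetry, consider the condition at $b$. Let $q$ be the $N(b+1,1)$ density, so that $q'>0$ on $M$, and put
$$
\hat f_n=(1-t_n)f+t_nq,\qquad 0<t_n<1,\quad t_n\to0.
$$
Both derivatives converge uniformly. The function $\hat f_n$ is Morse on $M$ whenever $-t_n/(1-t_n)$ is not a critical value of $f'/q'$. Such $t_n$ can be chosen because, by Sard's theorem, the critical values of a continuously differentiable real function of one variable have Lebesgue measure zero.

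We have $\hat f_n'(b)>0$. For each fixed $x<b$ close enough to $b$, we also have $\hat f_n'(x)<0$ for large $n$, so $\hat f_n$ then has an antimode in $(x,b)$. The probability of its last cluster is therefore positive and tends to zero. Consequently,
$$
\liminf_n d_H(\widehat{\mathscr C}_n,\mathscr C_0)\ge\min_{C\in\mathscr C_0}P(C)>0.
$$
For clusterings with equally many clusters, the definitions give $d_H\le2d_P$. Since $d_P\to0$ by (i), the numbers of clusters must differ for all large $n$. ∎
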